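# THE BEST RATE OF STRONG CONSISTENCY OBTAINABLE FROM A GIVEN NUMBER OF HARMONICS AT A ONE-SIDED LIPSCHITZ POINT

Claude

*Autonomous unpublished manuscript*

Winter showed that the Fejér density estimator, with about $N^{1/3}$ harmonics, has almost sure error essentially $N^{-1/3}\log N$ at a Lipschitz point. Under his hypothesis a change of kernel removes the logarithm. We show that no function of the same harmonics can remove it once the hypothesis is relaxed, on one side of the point, to a Hölder condition of order $\alpha\in[0,1)$. Consider bounded densities on the circle with $f(x)\le A$ which are Lipschitz at $x$ from the right, with constant $M$, and Hölder of order $\alpha$ from the left. For every sequence $\nu_N\to\infty$, the almost sure minimax error at $x$ among all functions of the first $\nu_N$ sample Fourier coefficients is, in the sense of the upper limit,
$$\frac{2(1-\alpha)M}{\pi}\,\frac{\log\nu_N}{\nu_N}+\Big(\frac{6MA\log\log N}{N}\Big)^{1/3}.$$
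It is attained by a linear estimator which is itself a density.

*Key words and phrases.* Density estimation, strong consistency, lower bound, exact constant, Fourier series, localization.

**1. Introduction.** We ask how fast a density estimator can converge almost surely when it is computed from a prescribed number of sample Fourier coefficients. Winter [14] studied the Fejér estimator $\tilde f_N$ with $\nu_N\sim cN^{1/3}$ harmonics. He proved that $(N^{1/3}/\rho_N)|\tilde f_N(x)-f(x)|\to0$ a.s. if $f$ satisfies a two-sided Lipschitz condition at $x$ and $\rho_N/\log N\to\infty$. Laws of the iterated logarithm for the random error of kernel and series estimators were later obtained by Hall [9]. For arbitrary estimators there are lower bounds at a fixed sample size [6, 11] and, in parametric problems, uniformly in time [5]. These lower bounds take no account of the number of harmonics.

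The logarithm in [14] comes from the tails of the Fejér kernel, and under the two-sided condition it is easily avoided (Section 6). The situation changes when $f$ is Lipschitz on one side of $x$ only. This is the natural assumption at the edge of a region of smoothness. It is also natural at an endpoint of the support, where the periodic condition of [14] ties the two ends together. We show that Winter's rate can still be achieved at such a point, and that there *no estimator using the same harmonics achieves a better one*.

There is a large literature on recovering piecewise smooth functions from exact Fourier coefficients [8, 13], including a stability barrier for analytic functions [2]. The filters surveyed in [13] have errors which decay exponentially in $\nu$ times the distance to the edge, so an upper bound of order $\nu^{-1}\log\nu$ is to be expected. We believe that the necessity of the logarithm, its exact constant, and the way it combines with the sampling error are new. The estimator is defined below and analyzed in Sections 2 and 3. The lower bound, which is the main result, occupies Sections 4 and 5. Section 6 draws the consequences.

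We regard $\mathbf T=[-\pi,\pi)$ as a circle and extend functions on it periodically. The observations $X_1,X_2,\dots$ are i.i.d. with density $f$ on $\mathbf T$, and
$$\hat a_j=(2\pi N)^{-1}\textstyle\sum_{k=1}^Ne^{-ijX_k}.$$
Throughout, $(\nu_N)$ is an arbitrary nonrandom sequence of integers tending to infinity. A real estimator $T_N$ is *based on $\nu_N$ harmonics* if it is a Borel function of $\hat a_1,\dots,\hat a_{\nu_N}$. The letter $C$ denotes constants which may change from line to line.

Fix $M>0$, $A>0$ and $0\le\alpha<1$. Let $\mathscr F_x$ be the class of bounded densities such that $f(x)\le A$ and, for all sufficiently small $t>0$,
$$|f(x+t)-f(x)|\le Mt,\qquad f(x-t)-f(x)=O(t^\alpha).\tag{1.1}$$
When $\alpha=0$ the second requirement is vacuous. Put
$$d(\nu)=\frac{2(1-\alpha)}{\pi}\frac{\log\nu}{\nu},\qquad h_N=\Big(\frac{6A\log\log N}{M^2N}\Big)^{1/3},\qquad R_N=M\big(d(\nu_N)+h_N\big).\tag{1.2}$$
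Theorems (3.2) and (5.2) show that $R_N$ is the exact almost sure minimax error over $\mathscr F_x$ for estimators based on $\nu_N$ harmonics.

To define the estimator, let $\nu$ be large and put
$$L=(1-\alpha)\log\nu,\qquad m=\lceil L^{1/2}\rceil,\qquad 2\pi\gamma=L+L^{3/4},$$
$$\varphi(\xi)=(1-\xi^2)^m\Big(\frac{1-\xi}{1+\xi}\Big)^{i\gamma},\qquad F(t)=\int_{-1}^1\varphi(\xi)e^{it\xi}\,d\xi .$$
Let $Y$ have density proportional to $|F|^2$ on $\mathbf R$, and let $Z=2Y/\nu$. The characteristic function of $Z$ vanishes outside $(-\nu,\nu)$. Let $W$ be independent of $Z$, with density $2(1-w)$ on $[0,1]$. For $0<h<1$, the density $K_{\nu,h}$ of $Z+hW$ modulo $2\pi$ is a nonnegative trigonometric polynomial of degree at most $\nu$. Our estimator is
$$f_N^*(x)=\frac1N\sum_{k=1}^NK_{\nu,h}(X_k-x)=\sum_{|j|\le\nu}\mathbf E\big(e^{ij(Z+hW)}\big)\,\hat a_je^{ijx},\tag{1.3}$$
with $\nu\le\nu_N$ and $h$ as specified in Section 3. It is a probability density.

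If $m=\gamma=0$, the density of $Z$ modulo $2\pi$ is a Fejér kernel. In general $F$ is a Coulomb wave function divided by a power of $t$ ([1], Chapter 14). The phase of $\varphi$ is that of a minimum-phase low-pass filter, and the constant $2/\pi$ reflects Bode's relation between attenuation and delay [3]. The use of a triangular kernel together with triangular alternatives is familiar from exact results for the uniform norm [10].

**2. Bias and variance.** The variable $Z$ is concentrated near $d(\nu)$ and is very seldom negative.

(2.1) LEMMA. *As $\nu\to\infty$,*
$$\mathbf E\big(Z/d(\nu)-1\big)^2\to0\qquad\text{and}\qquad\mathbf E\big(|Z|^\alpha;\,Z<0\big)=O(1/\nu).$$

PROOF. Integration by parts gives $tF(t)=\int_{-1}^1i\varphi'(\xi)e^{it\xi}d\xi$, and
$$i\varphi'(\xi)=\frac{2\gamma-2im\xi}{1-\xi^2}\,\varphi(\xi).$$
By Plancherel's theorem,
$$\mathbf E(Y-2\gamma)^2=\frac{\int_{-1}^1(4\gamma^2\xi^4+4m^2\xi^2)(1-\xi^2)^{2m-2}d\xi}{\int_{-1}^1(1-\xi^2)^{2m}d\xi}\le C\Big(\frac{\gamma^2}{m^2}+m\Big).\tag{2.2}$$
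This is $o(\gamma^2)$, and $4\gamma/\nu\sim d(\nu)$. The first assertion follows.

Continue $\varphi$ to the lower half-plane. There
$$|\varphi(\xi)|=|1-\xi^2|^me^{-\gamma\theta(\xi)},\qquad\theta(\xi)=\arg\frac{1-\xi}{1+\xi}\in[0,\pi],$$
and both $\varphi$ and $\varphi'$ are continuous up to the real axis. In the integrals for $F(t)$ and $tF(t)$, replace $[-1,1]$ by the rest of the boundary of the lower half-disc $|\xi|\le\gamma$. On the two real segments $\theta=\pi$. On the semicircle $\theta\ge\pi-2\arcsin(1/\gamma)\ge\pi-\pi/\gamma$. If $t<0$ then $|e^{it\xi}|\le1$ on the whole path, so
$$(1+|t|)\,|F(t)|\le\exp\big(-\pi\gamma+O(m\log\gamma)\big),\qquad t<0.$$
Now $\int|F|^2\ge C^{-1}m^{-1/2}$, $m\log\gamma=o(L^{3/4})$, and $|t|^\alpha(1+|t|)^{-2}$ is integrable. Hence $\mathbf E(|Y|^\alpha;Y<0)\le e^{-L}=\nu^{\alpha-1}$ for large $\nu$, which gives the second assertion. ∎

Let $f\in\mathscr F_x$. Since $f$ is bounded, $|f(x+t)-f(x)|$ is at most $Mt+Ct^2$ for all $t\ge0$, and at most $C|t|^\alpha$ for all $t<0$. Also $\mathbf Ef_N^*(x)=\mathbf Ef(x+Z+hW)$, $W\ge0$ and $\mathbf EW=\frac13$. Therefore (2.1) gives, as $\nu\to\infty$ and $h\to0$,
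$$|\mathbf Ef_N^*(x)-f(x)|\le(1+o(1))\,M\big(d(\nu)+h/3\big).\tag{2.3}$$

Let $k_h$ be the density of $hW$ on the circle, so that $K_{\nu,h}(t)=\mathbf Ek_h(t-Z)$ and $\int k_h^2=4/(3h)$. Then $0\le K_{\nu,h}\le2/h$, and by Jensen's inequality
$$\operatorname{Var}K_{\nu,h}(X_1-x)\le\mathbf E\int_0^hk_h^2(t)f(x+t+Z)\,dt\le(A+o(1))\frac4{3h}.\tag{2.4}$$
The last step holds because $f$ is bounded and right continuous at $x$, and $\mathbf P[0<Z<2d(\nu)]\to1$.

**3. Strong consistency.** Since $(\nu_N)$ may be irregular, we round the parameters. Let $n_k=\lceil\exp(k/\log k)\rceil$ for $k\ge3$. Then $n_{k+1}/n_k\to1$ and $\log\log n_k\sim\log k$. For large $k$ and $n_k\le N<n_{k+1}$, we use in (1.3) the value $h=h_{n_k}$, and we take for $\nu$ the largest $n_i$ not exceeding $\min(\nu_N,\,n_k^{1/3}\log n_k)$. Then $\nu\to\infty$, $h\sim h_N$, and
$$d(\nu)\le(1+o(1))\,d(\nu_N)+o(h_N).\tag{3.1}$$

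We shall use Bernstein's inequality in its maximal form [7]. If $S_N$ are the partial sums of i.i.d. centered variables which are bounded in absolute value by $b$ and have variance at most $\sigma^2$, then
$$\mathbf P\big[\max_{N\le n}|S_N|\ge y\big]\le2\exp\big(-y^2/(2n\sigma^2+2by)\big).$$

(3.2) THEOREM. *For every $x$ and every $f\in\mathscr F_x$,*
$$\limsup_{N\to\infty}|f_N^*(x)-f(x)|/R_N\le1\quad\text{a.s.}$$

PROOF. Fix $\lambda>1$ and a value of $\nu$ used in the block $n_k\le N<n_{k+1}$. Apply Bernstein's inequality with $n=n_{k+1}$, $b=2/h$, $y=\frac23\lambda Mhn_k$ and the variance bound (2.4). Since $by=o(n\sigma^2)$, the exponent is asymptotic to
$$-\lambda^2M^2h^3n_k/(6A)\sim-\lambda^2\log k .$$
So, except with probability $k^{-\lambda^2+o(1)}$,
$$|f_N^*(x)-\mathbf Ef_N^*(x)|\le\tfrac23\lambda Mh\tag{3.3}$$
for all $N$ in the block which use this $\nu$. The $o(1)$ is uniform over the values of $\nu$ used.

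The block uses $O(\log^2k)$ values $\nu\ge n_k^{1/3}$. For these take $\lambda=1+\varepsilon$. It uses at most $k$ smaller values, and for these take $\lambda=2$. The exceptional probabilities are summable, so a.s. (3.3) holds for all large $N$. For those $N$ at which $\nu<n_k^{1/3}$ we have $h_N=o(d(\nu))$, and (3.1) shows that the right side of (3.3) is $o(R_N)$. Add (2.3), use (3.1), and let $\varepsilon\to0$. ∎

**4. What the harmonics cannot detect.** The first lemma shows that a trigonometric polynomial which is very small on the left of $0$ stays small for a distance of almost $d(\nu)$ on the right.

(4.1) LEMMA. *For $0<\eta<1$ there is $\kappa\in(0,1-\alpha]$ such that, for all large $\nu$ and all trigonometric polynomials $P$ of degree at most $\nu$,*
$$\max_{[-1,\,(1-\eta)d(\nu)]}|P|\le\nu^{-\kappa}\max\Big(\max_{\mathbf T}|P|,\ \nu^{1-\alpha}\max_{[-1,0]}|P|\Big).$$

PROOF. Write $d=d(\nu)=2L/(\pi\nu)$. We may suppose that $|P|\le1$ on $\mathbf R$ and $|P|\le e^{-L}$ on $[-1,0]$. By the maximum principle, $|P(z)|\le e^{\nu|\operatorname{Im}z|}$ for complex $z$. For $\zeta=u+iv$ with $0\le u\le\pi$, put $z(\zeta)=d(1-\cos\zeta)/2$. Then
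$$\nu|\operatorname{Im}z(\zeta)|=(L/\pi)\sin u\,|\sinh v|\le(L/\pi)\operatorname{Re}\sin\zeta .$$
Define $b>0$ by $z(ib)=-1$, and note that $b\to\infty$ with $\nu$. The function
$$H(\zeta)=P(z(\zeta))\exp\big(-(L/\pi)\sin\zeta+L\zeta^2/b^2\big)$$
satisfies $|H|\le\exp(L(\pi^2-v^2)/b^2)$ in the strip. On the line $u=0$ we have $|H|\le e^{-L}$: for $|v|\le b$ because $z(iv)\in[-1,0]$, and for $|v|>b$ because of the factor $e^{-Lv^2/b^2}$. The three lines theorem now gives
$$\log|P(z(u))|\le-(L/\pi)(\pi-u-\sin u)+L\pi^2/b^2,\qquad0\le u\le\pi .$$
The interval $[0,(1-\eta)d]$ is the image of $[0,u_0]$, where $u_0<\pi$ depends only on $\eta$. On $[0,u_0]$ the function $\pi-u-\sin u$ has a positive minimum, and the lemma follows. ∎

Two densities with the same first $\nu$ Fourier coefficients give $(\hat a_1,\dots,\hat a_\nu)$ the same mean, but in general different distributions. A nonlinear estimator might exploit the difference, so we must bound it. We write $\operatorname{TV}$ for the total variation distance between laws.

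(4.2) LEMMA. *Let $c>0$. Suppose that the densities $f_1,f_2$ take values in $[c,1/c]$ and have the same Fourier coefficients for $|j|\le\nu$, where $1\le\nu\le N^{3/8}$. Then the total variation distance between the two laws of $(\hat a_1,\dots,\hat a_\nu)$ is at most*
$$C\big(\nu^{1/2}\|f_1-f_2\|_2+N^{-1}\big),$$
*where $C$ depends only on $c$.*

PROOF. Put $\Phi(t)=(j^{-1}\sin jt,\,-j^{-1}\cos jt)_{j=1}^\nu\in\mathbf R^{2\nu}$. Then $|\Phi'|=\nu^{1/2}$ and $|\Phi''|\le\nu^{3/2}$, and the statistic in question is equivalent to $\sum\Phi(X_k)$. Let $U_1,U_2,\dots$ be i.i.d. uniform on $\mathbf T$, and put
$$S_n=\textstyle\sum_{k=1}^n\Phi(U_k),\qquad\Delta_n(v)=\operatorname{TV}(S_n+v,\,S_n).$$
Note that $\Delta_n(v)$ is nonincreasing in $n$. In two steps we show that, for large $n$ and $\nu\le n^{2/5}$,
$$\Delta_{7n}(v)\le3\nu n^{-1/2}|v|+n^{-1}\qquad\text{for all }v.\tag{4.3}$$

*Step 1: a crude bound.* Let $q=2\nu+1$, and consider the $q$ disjoint arcs with centers $2\pi k/q$ and half-length $\lambda=\frac14\nu^{-3/2}$. Each contains one of $U_1,\dots,U_n$, except with probability at most $qe^{-n\lambda/\pi}\le1/n$. Condition on which arc, if any, contains each $U_i$, and on the values of all the $U_i$ other than the first in each arc. Then, up to a constant vector, $S_n$ equals $G(y)=\sum_{k=1}^q\Phi(y_k)$, where $y$ is uniform on a cube of side $2\lambda$.

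Let $J$ be the Jacobian matrix $DG$ at the center of the cube. Discrete orthogonality gives $JJ^{\mathsf T}=(q/2)I$. Throughout the cube, $\|DG-J\|\le q^{1/2}\nu^{3/2}\lambda=q^{1/2}/4$. Hence $\Gamma=DG\,J^{\mathsf T}$ is invertible, with $\|\Gamma^{-1}\|\le4/q$. The vector field $w=J^{\mathsf T}\Gamma^{-1}v$ satisfies
$$DG\,w=v,\qquad|w|\le3q^{-1/2}|v|,\qquad|\partial w/\partial y_k|\le8\nu^{3/2}q^{-1}|v| .$$
For smooth $\psi$ with $|\psi|\le1$, the divergence theorem on the cube gives
$$|\mathbf E\,(v\cdot\nabla\psi)(G(y))|=|\mathbf E\,w\cdot\nabla(\psi\circ G)|\le\sup|\operatorname{div}w|+(q/\lambda)\sup|w|\le C\nu^2|v| .$$
Apply this to $\psi(\cdot+tv)$ and integrate over $0\le t\le1$. Since $C\nu^2\le n$, we obtain $\Delta_n(v)\le n|v|+1/n$.

*Step 2: improvement.* Suppose that $\Delta_l(v)\le D|v|+1/n$ for all $v$. We claim that
$$\Delta_{l+n}(v)\le\big(\nu n^{-1/2}+D(2\nu/n)^{1/2}\big)|v|+1/n .\tag{4.4}$$
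We may assume that $\nu|v|\le n^{1/2}$. Put $V(t)=-2v\cdot\Phi'(t)/n$, so that $|V'|\le2(\nu/n)^{1/2}<1$. Define $\bar U_k$ on the circle by $\bar U_k+V(\bar U_k)=U_k$. Its density is $(1+V')/2\pi$. Direct calculation gives
$$\mathbf E\Phi(\bar U_k)=v/n,\qquad\mathbf EV(\bar U_k)^2=2|v|^2/n^2,\qquad\mathbf EV'(U_k)^2\le2\nu^2|v|^2/n^2 .$$
Let $\bar S=\sum_1^n\Phi(\bar U_k)$. By the third relation and Pinsker's inequality, $\operatorname{TV}(\bar S,S_n)\le\nu n^{-1/2}|v|$. By the first two, $v_1=S_n+v-\bar S$ is a sum of i.i.d. centered vectors with $\mathbf E|v_1|^2\le2\nu|v|^2/n$.

Let $S$ be an independent copy of $S_l$. Conditioning on $U_1,\dots,U_n$ shows that $S_n+v+S=\bar S+v_1+S$ is within $\mathbf E\Delta_l(v_1)$ of $\bar S+S$ in total variation. This proves (4.4). Since $(2\nu/n)^{1/2}\le n^{-1/4}$, six applications of (4.4), starting from $l=D=n$, give (4.3).

*Step 3: coupling.* We may assume that $N$ is large. Write $f_i=c/2+(1-\pi c)g_i$, where the $g_i$ are densities with values in $[c/2,2/c]$. Let $H$ be the periodic primitive of $g_1-g_2$ with mean zero. By Parseval's identity, $\|H\|_2\le2\|f_1-f_2\|_2/\nu$. Cut the circle at a zero of $H$, so that $H$ is the difference of the two distribution functions. The quantile coupling $(Y_1,Y_2)$ of $g_1$ and $g_2$ then has $|Y_1-Y_2|\le(2/c)|H(Y_1)|$. Thus $\Phi(Y_1)-\Phi(Y_2)$ has second moment at most $C\|f_1-f_2\|_2^2/\nu$. By hypothesis it has mean zero.

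Generate the two samples together. Independently at each index, use a common uniform variable with probability $\pi c$, and otherwise a copy of $(Y_1,Y_2)$. Let $n=\lfloor\pi cN/14\rfloor$, so that $\nu\le n^{2/5}$. Except with probability $C/N$, there are at least $7n$ uniform indices. The other indices contribute to the two statistics sums whose difference $v$ satisfies $\mathbf E|v|^2\le CN\|f_1-f_2\|_2^2/\nu$. Condition on everything except the values of the uniform variables, and apply (4.3). ∎

**5. The lower bound.** An estimator based on harmonics is a symmetric function of the sample. This lets us treat the sample sizes one at a time. The correlation bound used below is a simple form of the one in [4].

(5.1) LEMMA. *Suppose that $N_{j+1}\ge2N_j$, that the event $B_j$ depends symmetrically on $X_1,\dots,X_{N_j}$, and that $\sum\mathbf P(B_j)=\infty$. Then a.s. infinitely many $B_j$ occur.*

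PROOF. Let $i<j$. The first $N_j$ observations contain $2^{j-i}$ disjoint blocks of length $N_i$. The centered functions of different blocks form orthogonal subspaces of $L_2$. By symmetry, the projections of the indicator $I_{B_j}$ on these subspaces have equal norms. Bessel's inequality therefore gives
$$|\operatorname{Cov}(I_{B_i},I_{B_j})|\le2^{-(j-i)/2}\big(\mathbf P(B_i)\mathbf P(B_j)\big)^{1/2}.$$
So the variance of $\sum_{j\le n}I_{B_j}$ is at most $C$ times its mean, and Chebyshev's inequality completes the proof. ∎

By rotation it suffices to consider $x=0$.

(5.2) THEOREM. *Let $T_N$ be any estimators based on $\nu_N$ harmonics, and let $\varepsilon>0$. There is a density $f\in\mathscr F_0$ for which*
$$\limsup_{N\to\infty}|T_N-f(0)|/R_N\ge1-\varepsilon\quad\text{a.s.}$$
*It can be taken positive, continuous, Hölder of order $\alpha$ on the whole circle, and Lipschitz with constant $M$ on an interval $[0,\delta]$. If $d(\nu_N)/h_N\to\infty$ along a subsequence, $f$ can be chosen so that the conclusion holds along that subsequence.*

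PROOF. We construct a perturbation $p_N$ for each large $N$, show that its sign is hard to determine, and then combine many such perturbations in one density. The accumulation of testing errors over many scales is in the spirit of [5].

Fix $\eta<\min(\varepsilon/6,\,1/10)$, $\eta>0$, and let $\kappa$ be as in (4.1). Write
$$\|g\|_*=\sup|g|+\sup_{s\ne t}\frac{|g(s)-g(t)|}{|s-t|^\alpha},\qquad Q_N(f)=\mathbf P_f\big[|T_N-f(0)|>(1-6\eta)R_N\big].$$

*Step 1: the perturbation.* Write $\nu=\nu_N$, $d=d(\nu_N)$, $h=h_N$ and $s=(1-\eta)d$. Define $\ell=\ell_N$ according to three cases:

(a) if $d<\eta h$, then $\ell=h$;

(b) if $\eta h\le d\le h/\eta$, then $\ell=s+h$;

(c) if $d>h/\eta$, then $\ell=s$.

In every case $M\ell\ge(1-2\eta)R_N$. For large $N$, we have $\nu\le N^{3/8}$ and $2/(\eta\nu)\le\ell\le C\nu^{-1}\log\nu$ in cases (b) and (c). In case (b) we also have $\nu\ge N^{1/4}$.

Let $\Psi$ be the continuous function on $\mathbf T$ which vanishes off $[-\eta\ell,\ell]$, equals $(1-\eta)(1-2\eta)M\ell$ on $[0,2\eta\ell]$, and is linear on the two remaining intervals. Its slope on $[2\eta\ell,\ell]$ is $-(1-\eta)M$.

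In case (a), put $\chi=\Psi$, $g=0$ and $\tau=0$.

In cases (b) and (c), put $\tau=\nu^{-\kappa/2}$ and $\psi=\Psi I_{[-1,s]}$. We shall hide $\psi$ from the harmonics. Consider the real trigonometric polynomials $P$ of degree at most $\nu$, normed by the maximum on the right side of (4.1). The functional $P\mapsto\int\psi P$ has norm at most $\nu^{-\kappa}\|\psi\|_1\le\tau\nu^{-2}$. By the Hahn–Banach and Riesz theorems, there are signed measures $\mu_1$ on $[-1,0]$ and $\mu_2$ on $\mathbf T$ such that, for all these $P$,
$$\int\psi P=\int P\,d\mu_1+\int P\,d\mu_2,\qquad\|\mu_1\|\le\tau\nu^{-1-\alpha},\qquad\|\mu_2\|\le\tau\nu^{-2}.$$
Let $\omega$ be the symmetric triangular density on $[-2/\nu,0]$. It is bounded by $\nu$ and has Lipschitz constant $\nu^2$. Put
$$g=(\psi-\mu_1-\mu_2)*\omega,\qquad\chi=(\Psi-\psi)*\omega .$$
The Fourier coefficients of $g$ vanish for $|j|\le\nu$. Since $\|\omega\|_2\le\nu^{1/2}$ and $\|\psi\|_2\le C\ell^{3/2}$,
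$$\nu^{1/2}\|g\|_2\le C\tau .\tag{5.3}$$

In all three cases, let $\bar\chi=(2\pi)^{-1}\int\chi$ and define
$$u=\chi-\bar\chi,\qquad p_N=u+g .$$
Both functions have integral zero. In case (c), $\chi=u=0$. In cases (a) and (b),
$$0\le\chi\le Mh,\qquad\bar\chi=O(h^2),\qquad\|\chi\|_2^2\le(1-\eta)M^2h^3/3.\tag{5.4}$$

The function $p_N$ is Lipschitz, and for large $N$
$$\begin{aligned}&p_N(0)>(1-6\eta)R_N,\qquad\|p_N\|_*\le C(\ell^{1-\alpha}+\tau),\\&|p_N'|\le(1-\eta)M\,I_{[\eta\ell,\ell]}+\tau\quad\text{a.e. on }[0,\pi].\end{aligned}\tag{5.5}$$
This is immediate in case (a). In the other cases
$$p_N=\Psi*\omega-\mu_1*\omega-\mu_2*\omega-\bar\chi .$$
The first term equals $\Psi(0)$ on $[0,\eta\ell]$ and vanishes on $[\ell,\pi]$. The second vanishes on $[0,\pi]$, is bounded by $\tau\nu^{-\alpha}$, and has Lipschitz constant at most $\tau\nu^{1-\alpha}$, so that $\|\mu_1*\omega\|_*\le3\tau$. The third is bounded by $\tau/\nu=o(\ell)$ and has Lipschitz constant at most $\tau$. The fourth is $o(\ell)$. These facts give (5.5).

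*Step 2: one sample size.* Choose $\delta\in(0,1)$ and a smooth positive density $f_0$ equal to $(1-\eta/4)A$ on $[-\delta,\delta]$. Let $\beta=\min(\eta A/4,\frac12\min f_0)$. We claim that for large $N$, uniformly over densities $f$ with $\|f-f_0\|_*\le\beta$,
$$Q_N(f+p_N)+Q_N(f-p_N)\ge\begin{cases}(\log N)^{-1+\eta/4}&\text{in cases (a), (b)},\\3/4&\text{in case (c)}.\end{cases}\tag{5.6}$$

The functions $f\pm p_N$ and $f\pm u$ are densities, uniformly bounded above and away from zero. By (5.5), the left side of (5.6) is at least
$$\mathbf P_{f+p_N}[T_N\le f(0)]+\mathbf P_{f-p_N}[T_N>f(0)].$$
We may replace $p_N$ here by $u$ at a cost of $C(\tau+1/N)$. In case (a) the two functions are equal, and in the other cases this follows from (4.2) and (5.3). In case (c) the resulting sum is $1$, and (5.6) follows.

In cases (a) and (b), put $y_k=u(X_k)/f(X_k)$ and $\Lambda_\pm=\prod_1^N(1\pm y_k)$. The resulting sum is at least $\mathbf E_f\min(\Lambda_+,\Lambda_-)$, and
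$$\log\min(\Lambda_+,\Lambda_-)=\frac12\sum\log(1-y_k^2)-\frac12\Big|\sum\log\frac{1+y_k}{1-y_k}\Big| .$$
Under $f$ the $y_k$ are i.i.d., centered and uniformly $o(1)$. With $\mathcal I=N\int u^2/f$, Jensen's inequality therefore gives
$$\mathbf E_f\min(\Lambda_+,\Lambda_-)\ge\exp\big(-(\tfrac12+o(1))\,\mathcal I-\mathcal I^{1/2}\big).$$
On the support of $\chi$ we have $f\ge(1-\eta/2)A$, and $N\bar\chi^2\to0$. So (5.4) and (1.2) give $\mathcal I\le(2-\eta+o(1))\log\log N$. Since $\tau\le N^{-\kappa/8}$ in these cases, (5.6) follows.

*Step 3: many sample sizes.* Call a Lipschitz density $f$ *admissible* if $\|f-f_0\|_*<\beta$, its Lipschitz constant on $[0,\delta]$ is less than $M$, and its Lipschitz constant on some $[0,\delta']$, $\delta'>0$, is less than $\eta M$. Thus $f_0$ is admissible.

Let $f$ be admissible. We claim that there are an admissible $\bar f$, as close to $f$ in $\|\cdot\|_*$ as we wish, and a finite set $\mathcal N$ of integers, as large as we wish and with successive ratios at least $2$, such that
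$$\textstyle\sum_{N\in\mathcal N}Q_N(\bar f)>\frac13 .\tag{5.7}$$

Suppose first that case (c) occurs infinitely often, and take a large $N$ at which it occurs. By (5.5), both $f+p_N$ and $f-p_N$ are admissible and close to $f$. By (5.6), one of them satisfies (5.7) with $\mathcal N=\{N\}$. If a subsequence is given as in the theorem, we take $N$ from it.

Otherwise $h_N\le\ell_N\le(1+1/\eta)h_N$ for all large $N$. Choose an integer $q\ge2$ such that $\ell_{qN}<\eta\ell_N$ for all large $N$. For signs $\theta_j=\pm1$, put
$$f_\theta=f+\textstyle\sum_{j=J}^{2J}\theta_j\,p_{q^j}.$$
The intervals $[\eta\ell,\ell]$ belonging to the different terms are disjoint, and they lie in $(0,\delta']$ when $J$ is large. The sums of $\tau$ and of $\ell^{1-\alpha}$ over these terms tend to zero as $J\to\infty$. Hence, by (5.5), every $f_\theta$ is admissible and close to $f$ for large $J$. For each $j$, pair the sign vectors which differ only in $\theta_j$ and apply (5.6). This shows that the average over $\theta$ of $\sum_jQ_{q^j}(f_\theta)$ is at least
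$$\tfrac12\textstyle\sum_{j=J}^{2J}(j\log q)^{-1+\eta/4},$$
which tends to infinity with $J$. So some $f_\theta$ satisfies (5.7), and the claim is proved.

By Fatou's lemma, $Q_N$ is lower semicontinuous under uniform convergence. Thus (5.7) persists for all densities in a small closed $\|\cdot\|_*$-ball about $\bar f$. Apply the claim repeatedly, starting from $f_0$. Choose the balls nested, with radii tending to zero, and let each set $\mathcal N$ begin beyond twice the end of the preceding one.

The centers converge to a positive continuous density $f$ with $\|f-f_0\|_*\le\beta$ and Lipschitz constant at most $M$ on $[0,\delta]$. In particular $f(0)\le A$ and $f\in\mathscr F_0$. The sum of $Q_N(f)$ over the union of the sets $\mathcal N$ diverges. By (5.1), a.s. $|T_N-f(0)|>(1-6\eta)R_N$ for infinitely many $N$ in that union. ∎

**6. The number of harmonics.** Put $r_N=(\log\log N/N)^{1/3}$.

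(6.1) COROLLARY. *Consider estimators of $f(x)$ based on $\nu_N\to\infty$ harmonics, and the class $\mathscr F_x$ with $0\le\alpha<1$.*

(i) *If $\nu_N/N^{1/3}\to c\in(0,\infty)$, the exact minimax error, in the sense of* (3.2) *and* (5.2), *is*
$$\frac{2(1-\alpha)M}{3\pi c}\,N^{-1/3}\log N .$$

(ii) *Some sequence of estimators has error $O(r_N)$ a.s. for every $f\in\mathscr F_x$ if and only if*
$$\liminf\nu_Nr_N/\log N>0 .$$

PROOF. Part (i) follows by evaluating (1.2). If the lower limit in (ii) is positive, then $R_N=O(r_N)$ and (3.2) applies. If it is zero, then $d(\nu_N)/h_N\to\infty$ along a subsequence, and the last assertion of (5.2) applies. ∎

By Nikol'skii's theorem [12], the largest bias of the Fejér estimator under a two-sided Lipschitz condition with constant $M$ is asymptotic to $(2M/\pi)\nu^{-1}\log\nu$. This is exactly $Md(\nu)$ with $\alpha=0$. Thus the Lipschitz hypothesis of [14] can be replaced on one side by mere boundedness, with no loss in the rate or in its constant, provided $\tilde f_N$ is replaced by $f_N^*$. By (6.1)(i), no estimator based on the same harmonics can then improve either.

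Under the two-sided condition the logarithm is unnecessary. Take $m=1$ and $\gamma=0$ in the definition of $Z$. Then (2.2) gives $\mathbf EZ^2=O(\nu^{-2})$, and the arguments of Sections 2 and 3 bound the error a.s. by $O(\nu_N^{-1}+r_N)$. So $1/r_N$ harmonics suffice for the rate $r_N$ when $\alpha=1$, while every $\alpha<1$ requires a further factor of order $\log N$.

The lower bound uses the roughness which (1.1) permits on the left, and it makes no assertion about densities known to be Lipschitz on each side of a jump. It also uses the restriction to the current sample coefficients. In particular, the term $d(\nu_N)$ is not claimed as a lower bound for estimators which use the individual observations, such as the estimator $f_N^\#$ of [14].
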